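# Tight bounds on the number of subproblems for coverage-based representations with three or more objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For three objective functions, the Box-Algorithm of Kuhn and Ruzika reaches coverage error $\delta$ in $\mathcal O(n^{2\log_2 7})$ iterations, where $n=\lceil L/\delta\rceil$ and $L$ is the size of the initial box. We present an algorithm that solves only $\mathcal O(n\min\{K,n\})$ subproblems of the same kind, where $K$ is the smallest cardinality of a representation with this coverage error. For any fixed number $p\ge3$ of objectives and any compact outcome set, the bound is $\mathcal O(n^{p-2}\min\{K,n\})$. It is best possible for black-box algorithms, even randomized ones. In terms of $n$ alone, the optimal worst-case number of subproblems is exactly $n^p-(n-1)^p$. For integer-valued objectives, a further algorithm is, on every instance, within a factor polylogarithmic in $L$ of every correct black-box algorithm using these subproblems.

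## 1 Introduction

We consider the multiple objective optimization problem

$$(\mathrm{MOP})\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in X$$

with a nonempty compact outcome set $Y:=f(X)$. The number $p\ge3$ is fixed, and constants in $\mathcal O(\cdot)$ depend only on $p$. Like Kuhn and Ruzika (2014), we assume an exact solver for the *box subproblems*

$$P^i(B)\qquad \operatorname{lex\,min}\ (f_i(x),\dots,f_1(x),f_p(x),\dots,f_{i+1}(x))\quad\text{s.t. } x\in X,\ f(x)\in B,$$

where $B$ is a closed box. The *answer* to a subproblem is its optimal outcome, or NULL if it is infeasible.

**Definition 1:** For $u,v\in\mathbb R^p$, we write $u\le v$ if $u_i\le v_i$ for all $i$, and $u<v$ if $u_i<v_i$ for all $i$. An outcome $y$ is *nondominated* if no other outcome $z$ satisfies $z\le y$. The set of these outcomes is $Y_N$. A *box* is a set $B(l,u):=\{y:l\le y\le u\}$. We put $\mathbf 1:=(1,\dots,1)$ and measure all distances in the maximum norm. ⋄

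Minimizing the coordinate sum over $\{z\in Y:z\le y\}$ shows that

$$\text{for every } y\in Y \text{ there is } z\in Y_N \text{ with } z\le y. \tag{1}$$

An initial box containing $Y_N$ is given, and $L$ is the length of its longest edge. After translating and enlarging it, this box is $B^0:=[0,L]^p$. By (1), deleting the outcomes outside $B^0$ leaves $Y_N$ unchanged. An *instance* is therefore a nonempty compact set $Y\subseteq B^0$. Throughout, $0<\delta<L$ and

$$n:=\lceil L/\delta\rceil .$$

**Definition 2:** Let $Rep\subseteq Y$ be finite.

a) The *coverage error* of $Rep$ is $\sup_{y\in Y_N}\min_{z\in Rep}\|y-z\|$ (Sayın, 2000). If it is at most $\delta$, then $Rep$ is a *$\delta$-representation*.

b) The *representation error* of $Rep$ is $\max_{z\in Rep}\inf_{y\in Y_N}\|y-z\|$ (Ruzika, 2007).

c) $K$ is the smallest cardinality of a $\delta$-representation.

d) $W$ is the smallest number such that, for each $i$, the set $\{y_i:y\in Y_N\}$ can be covered by $W$ closed intervals of length $2\delta$. ⋄

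Projecting a smallest $\delta$-representation onto the axes gives $W\le K$. Since also $W\le n$, we have

$$W\le\min\{K,n\}. \tag{2}$$

The closest earlier work is that of Kuhn and Ruzika (2014), who extend the biobjective method of Hamacher et al. (2007) to $p=3$. Their main result (Theorem 9 there) gives boxes of diameter at most $\delta$ covering $Y_N$ after $\mathcal O(n^{2\log_27})$ iterations, where $2\log_2 7\approx5.61$. A completion step then supplies representative points, which may be dominated. Sayın (2003) and Kirlik and Sayın (2024) also compute representations with a prescribed coverage error. We know of no earlier bound in terms of $K$ on the number of subproblems for $p\ge3$.

Two simple benchmarks are available. Testing every cell of a grid takes $n^p$ subproblems. Moreover, only $\mathcal O(n^{p-1})$ cells need a representative, by the counting of grid diagonals used for approximate Pareto sets (Papadimitriou and Yannakakis, 2000; see also Bazgan et al., 2023). Neither bound improves when $K$ is small. For discrete problems, all of $Y_N$ can be found with $\mathcal O(|Y_N|)$ subproblems if $p=3$ (Dächert and Klamroth, 2015), and with $\mathcal O(|Y_N|^{\lfloor p/2\rfloor})$ in general (Klamroth et al., 2015). However, $|Y_N|$ is unbounded even for $K=1$.

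Other guarantees concern one-sided quality measures. Vassilvitskii and Yannakakis (2005) compare approximate Pareto sets with the smallest possible ones, and they rule out a constant ratio for generic algorithms with three objectives. Eichfelder and Warnow (2022) cover $Y_N$ by boxes whose shortest edges are small. Warnow (2026) relates several such measures. They do not control the coverage error, since a nondominated point can be almost dominated by a point far away from it.

### Our Contribution

In the following summary, a black-box algorithm sees the instance only through the answers to its subproblems and chooses its representatives among them (Definition 10).

1. A $\delta$-representation, together with covering boxes, can be computed with $\mathcal O(Wn^{p-2})$ box subproblems (Theorem 8). For $p=3$, this replaces $\mathcal O(n^{2\log_2 7})$ by $\mathcal O(n\min\{K,n\})$, completion included.
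2. For each value $K\le n$, black-box algorithms need $\Omega(Kn^{p-2})$ subproblems in the worst case. This holds even with randomization and arbitrary scalarizations (Theorem 12).
3. In terms of $n$ alone, $n^p-(n-1)^p$ subproblems are sufficient and, in the worst case, necessary (Theorem 14). For $p=3$, this is $3n^2-3n+1$.
4. For integer-valued objectives, one deterministic algorithm is, on every instance, within a factor $\mathcal O(\log^{2p-2}(L+1))$ of every correct black-box algorithm with box subproblems (Theorem 16). For general compact instances, the best possible factor is $\Theta(n^{p-2})$, and the algorithm of Theorem 8 attains it (Proposition 17).

Sections 2 and 3 describe and analyze the main algorithm. Section 4 proves the matching lower bound. Section 5 shows that dominated representatives cannot be avoided with a bounded number of subproblems. Section 6 contains the two further algorithms.

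## 2 Initialization and Update Step

The algorithm starts with $B^0$ and splits cubes into $2^p$ congruent subcubes. With $m=2^k$ and $s=L/m$, the cubes of *level* $k$ are

$$Q_c:=B\big(s(c-\mathbf 1),\,sc\big),\qquad c\in\{1,\dots,m\}^p .$$

For the current cube $Q$, we solve $P^1(Q),\dots,P^p(Q)$. If $Q\cap Y=\emptyset$, the cube is dropped. Otherwise, the answers $z^1,\dots,z^p$ determine the *local ideal point*

$$y^Q:=(z^1_1,\dots,z^p_p)\in Q,$$

which satisfies $y^Q\le y$ for all $y\in Y\cap Q$. We then solve $P^1(B(0,y^Q))$.

**Proposition 3:** *If $P^1(B(0,y^Q))$ has an answer $z\ne\mathrm{NULL}$, then $z\in Y_N$ and $Y_N\cap Q\subseteq\{z\}$.*

**Proof:** An outcome dominating $z$ would lie in $B(0,y^Q)$ and be lexicographically smaller than $z$. Hence $z\in Y_N$. Every $y\in Y_N\cap Q$ satisfies $z\le y^Q\le y$, so $y=z$. □

A cube $Q$ is called *active* if $Q\cap Y\neq\emptyset$ and no outcome $z$ satisfies $z\le y^Q$. Only active cubes are split. Discarding a region by means of its ideal point is a standard device in multiobjective branch-and-bound, see e.g. Niebling and Eichfelder (2019). What is new here is the count of the cubes that survive this test in the outcome space.

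**Example 4:** Let $p=L=3$, and let $Y$ consist of all $y\in B^0$ with $y\ge(1,2,0)$ or $y\ge(2,1,0)$. On a level with $m\geq 2$ cubes per edge, $\Theta(m^2)$ cubes meet $Y$ and have no outcome below their lower corner. A test based on lower corners would keep all of them. In contrast, only the $m$ cubes along the segment $\{(2,2)\}\times[0,3]$ are active. ⋄

## 3 Properties of the Subdivision

We need the classical count of diagonals for a grid with arbitrary coordinate sets.

**Lemma 5:** *Let $T_1,\dots,T_p\subset\mathbb R$ be finite with $t_i:=|T_i|\ge1$. If $C\subseteq T_1\times\dots\times T_p$ contains no two points with $c<c'$, then*

$$|C|\le\prod_i t_i-\prod_i(t_i-1)\le\sum_i\prod_{j\ne i}t_j .$$

**Proof:** Replacing values by their ranks, we may assume $T_i=\{1,\dots,t_i\}$. Each line in direction $\mathbf 1$ that meets the grid contains at most one point of $C$. It also contains exactly one grid point having a coordinate equal to $1$. The middle term counts these grid points, and the last term is the union bound for them. □

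Fix a level with $m$ cubes per edge and edge length $s$. For $i=1,\dots,p$, let

$$A_i:=\{t\in\{1,\dots,m\}:\ (t-1)s<y_i\le ts\ \text{ for some } y\in Y_N\}.$$

An active cube may be far from $Y_N$, as in Example 4. The next lemma shows that two of its coordinates are nevertheless tied to $Y_N$.

**Lemma 6:**

a) *There are no two active cubes $Q_c,Q_{c'}$ with $c<c'$.*

b) *If $Q_c$ is active, then $c_i\in A_i$ for at least two indices $i$.*

**Proof:** a) Suppose that both cubes are active and $c<c'$. Any $z\in Y\cap Q_c$ satisfies $z\le sc\le s(c'-\mathbf 1)\le y^{Q_{c'}}$. This contradicts the activity of $Q_{c'}$.

b) Let $Q=Q_c$ be active, and suppose that there is an index $i$ with $c_j\notin A_j$ for all $j\ne i$. Let $z^i$ be the answer to $P^i(Q)$. By (1), there is $z\in Y_N$ with $z\le z^i$. Then $z_i\le z^i_i=y^Q_i$.

For $j\ne i$, we have $z_j\le z^i_j\le c_js$. Since $z\in Y_N$ and $c_j\notin A_j$, it follows that $z_j\le(c_j-1)s\le y^Q_j$. Thus $z\le y^Q$, a contradiction. □

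**Lemma 7:** *If $s>\delta$, the level contains at most $3p\binom p2Wm^{p-2}$ active cubes.*

**Proof:** A closed interval of length $2\delta<2s$ meets at most three of the intervals $((t-1)s,ts]$. Hence $|A_i|\le\min\{3W,m\}$.

Fix $i<j$ with $A_i,A_j\ne\emptyset$, and consider the active cubes with $c_i\in A_i$ and $c_j\in A_j$. By Lemma 6a), we may apply Lemma 5 with $T_i=A_i$, $T_j=A_j$ and all other sets equal to $\{1,\dots,m\}$. Each of the $p$ products in the last bound of Lemma 5 retains at least one of the factors $|A_i|,|A_j|$. It is therefore at most $3Wm^{p-2}$. By Lemma 6b), summing over all pairs $i<j$ accounts for every active cube. □

The complete procedure is given as Algorithm 1. It needs neither $K$ nor $W$ as input.

**Algorithm 1** (Box-Algorithm with local ideal points)

1. Set $\mathcal S\leftarrow\{B^0\}$, $\mathcal B\leftarrow\emptyset$ and $Rep\leftarrow\emptyset$.
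2. While $\mathcal S\ne\emptyset$, remove a cube $Q$ from $\mathcal S$ and process it as follows.
   - Solve $P^1(Q),\dots,P^p(Q)$. If they are infeasible, go to the next cube.
   - Solve $P^1(B(0,y^Q))$ and let $z$ be the answer.
   - If $z\neq\mathrm{NULL}$ and $z\in Q$, add $z$ to $Rep$ and $B(z,z)$ to $\mathcal B$.
   - If $z=\mathrm{NULL}$ and $Q$ has edge length at most $\delta$, add $z^1$ to $Rep$ and $Q$ to $\mathcal B$.
   - If $z=\mathrm{NULL}$ and $Q$ has edge length greater than $\delta$, add its $2^p$ subcubes to $\mathcal S$.
3. Return $\mathcal B$ and $Rep$.

**Theorem 8:** *Let $p\ge3$. On every instance, Algorithm 1 returns boxes of diameter at most $\delta$ that cover $Y_N$, and each box contains a point of $Rep$. In particular, $Rep$ is a $\delta$-representation. The algorithm performs at most*

$$1+3\cdot2^p\,p^2(p-1)\,W n^{p-2}\ \in\ \mathcal O\big(n^{p-2}\min\{K,n\}\big)$$

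*iterations, each with at most $p+1$ box subproblems.*

**Proof:** By Proposition 3, the boxes in $\mathcal S\cup\mathcal B$ cover $Y_N$ after every iteration. A box enters $\mathcal B$ only if its diameter is at most $\delta$, and an outcome in it enters $Rep$ at the same time. It remains to count the iterations.

Every processed cube other than $B^0$ is one of the $2^p$ subcubes of an active cube with edge length greater than $\delta$. The level $k$ of such an active cube satisfies $2^k<L/\delta\le n$. Since $p\ge3$, we have $\sum_{k:\,2^k<n}2^{k(p-2)}\le2n^{p-2}$. By Lemma 7, the number of iterations is at most

$$1+2^p\cdot3p\binom p2W\cdot2n^{p-2}.$$

Together with (2), this proves the theorem. □

**Remark 9:** A uniformity requirement can be added. For $0<\delta^U<\delta$, run the algorithm with accuracy $\delta-\delta^U$, and keep a maximal subset of $Rep$ whose pairwise distances exceed $\delta^U$. By the triangle inequality, this subset is a $\delta$-representation. ⋄

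## 4 Lower Bounds

The factor $n^{p-2}$ in Theorem 8 is present even when a single representative would suffice. We show that it cannot be avoided, even with a much stronger solver.

**Definition 10:** A *general subproblem* is a pair $(F,\prec)$ of a set $F\subseteq\mathbb R^p$ and a strict total order $\prec$ on $\mathbb R^p$. Its answer is the least element of $Y\cap F$, or NULL if this set is empty. Subproblems other than box subproblems are only considered on finite instances.

A *black-box algorithm* knows $p$, $L$ and $\delta$. It chooses each subproblem from the previous answers and, possibly, random bits. Its output $Rep$ is a set of outcomes that it has received as answers. We denote the number of subproblems by $T$, so $|Rep|\le T$.

The algorithm is *correct* on a class of instances if, on each of them, it terminates almost surely and returns a $\delta$-representation with probability at least $2/3$. ⋄

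General subproblems include every scalarization with constraints in the outcome space and a fixed rule for breaking ties.

A run *settles* a point $q\in B^0$ if at least one of the following holds:

- (S1) Some answer $z$ satisfies $z\le q$.
- (S2) Some subproblem $(F,\prec)$ with $q\in F$ has the answer NULL, or an answer $z$ with $q\prec z$.
- (S3) Some point of $Rep$ has distance at most $\delta$ from $q$.

Note that (S2) is impossible for $q\in Y$.

**Lemma 11:** *Let $q\in B^0$ and $Y^q:=\{y\in Y:y\not\le q\}\cup\{q\}$. If a black-box algorithm is correct on a class containing $Y$ and $Y^q$, then its run on $Y$ settles $q$ with probability at least $2/3$.*

**Proof:** Fix random bits for which the run on $Y$ terminates without settling $q$. We show by induction that the run on $Y^q$ receives the same answers. Let $(F,\prec)$ be the next subproblem.

*Case 1:* Its answer on $Y$ is NULL. Since (S2) fails, $q\notin F$. So the answer on $Y^q$ is also NULL.

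*Case 2:* Its answer on $Y$ is an outcome $z$. Since (S1) fails, $z\in Y^q$ and $z\neq q$. Since (S2) fails, either $q\notin F$ or $z\prec q$. So the answer on $Y^q$ is also $z$.

Both runs thus return the same set. The point $q$ is nondominated in $Y^q$, and (S3) fails. Hence the algorithm errs on $Y^q$ for these random bits, and such bits have probability at most $1/3$. □

Since $(n-1)\delta<L$, we can fix numbers $g,\eta$ with

$$\delta<g<\frac{L}{n-1},\qquad 0<\eta<\min\{\delta,\ g-\delta,\ L-(n-1)g\}. \tag{3}$$

We also put $H:=\{0,g,\dots,(n-1)g\}^{p-2}$.

**Theorem 12:** *Let $p\ge3$ and $w\in\{1,\dots,n\}$. Consider a black-box algorithm with general subproblems that is correct on all finite instances.*

a) *There is a finite instance with $K=w$ on which $\mathbb E[T]\ge\frac13wn^{p-2}$.*

b) *If $\mathbb E[T]\le T_0$ on all finite instances for some number $T_0$, then there is a finite instance with $K=w$ on which $\mathbb E|Rep|\ge\frac12wn^{p-2}$.*

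**Proof:** For a positive integer $r$, let

$$\Sigma:=\{ag+b\eta/r:\ a=0,\dots,w-1,\ \ b=0,\dots,r-1\},$$
$$Y:=\{(\sigma,L-\sigma,h):\ \sigma\in\Sigma,\ h\in H\}.$$

By (3), $Y\subseteq B^0$ and $|Y|=wrn^{p-2}$. Outcomes with different $\sigma$ are incomparable, so $Y_N$ consists of the outcomes with $h=0$. Two outcomes with the same pair $(a,h)$ have distance less than $\eta<\delta$. Two outcomes with different pairs have distance at least $g-\eta>\delta$. Hence $K=w$.

By Lemma 11, the expected number of settled points of $Y$ is at least $\frac23|Y|$. None of them is settled by (S2). Each answer settles at most $n^{p-2}$ of them by (S1), and each representative settles at most $r$ of them by (S3). Therefore

$$\tfrac23\,wrn^{p-2}\le n^{p-2}\,\mathbb E[T]+r\,\mathbb E|Rep| .$$

For a), take $r=n^{p-2}$ and use $|Rep|\le T$. For b), take $r\ge6T_0$. This gives $\mathbb E|Rep|\ge(\frac23w-\frac16)n^{p-2}\ge\frac12wn^{p-2}$. □

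By part a), the bound of Theorem 8 has the optimal order for every $n$ and every upper bound on $K$. By part b), the same holds for the size of its output, however large a fixed budget of subproblems is allowed.

## 5 Representation Error

Algorithm 1 may return dominated points. In their conclusion, Kuhn and Ruzika ask for a subproblem that decides whether a given box meets $Y_N$, and they propose a bilevel formulation. The next result shows that no bounded number of general subproblems can replace such a test. Note that both errors in Definition 2 are trivially at most $L$ for nonempty $Rep$.

**Proposition 13:** *Let $p\ge3$, and consider a black-box algorithm with general subproblems and $\mathbb E[T]\le T_0$ on all finite instances. On some finite instance, the probability that its coverage error and its representation error are both smaller than $L$ is less than $2/3$.*

**Proof:** Choose a finite set $\Sigma\subset[0,L]$ with $|\Sigma|>3T_0$, and let

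$$Y:=\{(\sigma,L-\sigma,t,0,\dots,0):\ \sigma\in\Sigma,\ t\in\{0,L\}\}.$$

Some outcome with $t=0$ occurs as an answer with probability less than $1/3$. Let $Y'$ arise from $Y$ by deleting it. With the same random bits, the runs on $Y$ and $Y'$ coincide unless this outcome is an answer on $Y$.

Let $B:=\{y\in B^0:y_3=L\}$. All points of $Y_N$ have third coordinate $0$, so a representation error below $L$ on $Y$ requires $Rep\cap B=\emptyset$. On $Y'$, the box $B$ contains a nondominated point, so a coverage error below $L$ requires $Rep\cap B\ne\emptyset$. Coinciding runs cannot meet both requirements. Hence the two success probabilities sum to less than $4/3$. □

The same pair of instances shows that, with a bounded expected number of subproblems, one cannot decide whether $B\cap Y_N\neq\emptyset$ with success probability $2/3$ on all finite instances.

## 6 Extensions of the Box-Algorithm

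### 6.1 The Exact Worst Case

If only the dependence on $n$ matters, the constant can be determined as well. As in the method of Laumanns et al. (2006), we search above the cells of a projected grid. Divide $B^0$ into $n^p$ closed cells of edge length $L/n\le\delta$. Index them by $(v,t)$, with *column* $v\in\{1,\dots,n\}^{p-1}$ and *height* $t\in\{1,\dots,n\}$.

**Algorithm 2** (Column search)

Start with $Rep=\emptyset$ and no marked cell. Process the columns $v$ in lexicographic order as follows.

1. Let $h(v)$ be the smallest height of a marked cell in a column $v'<v$, or $n$ if there is none. Set $t\leftarrow1$.
2. While $t\le h(v)$, solve $P^p$ on the union of the cells $(v,t),\dots,(v,h(v))$.
   - If the answer is NULL, finish the column.
   - Otherwise, add the answer to $Rep$, mark the lowest of these cells $(v,t')$ that contains it, and set $t\leftarrow t'+1$.

**Theorem 14:** *On every instance, Algorithm 2 returns a $\delta$-representation after at most $n^p-(n-1)^p$ box subproblems. There is a finite instance with $K=n^p-(n-1)^p$, on which no black-box algorithm can succeed with fewer subproblems.*

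**Proof:** Since $f_p$ is minimized first, every cell $(v,t)$ with $t\le h(v)$ that meets $Y$ is marked. Let $y\in Y_N$ lie in the cell $(v,t)$. If $t\le h(v)$, this cell contains a representative. If $t>h(v)$, there is a marked cell $(v',t')<(v,t)$. Its representative $z$ satisfies $z\le y$, so $z=y$. Thus $Rep$ is a $\delta$-representation.

Charge each feasible subproblem to the cell it marks. Charge an infeasible subproblem in column $v$ to the unmarked cell $(v,h(v))$. No cell is charged twice, and every charged cell $(v,t)$ has $t\le h(v)$.

Suppose that two charged cells satisfy $(v',t')<(v,t)$. If $(v',t')$ is marked, then $h(v)\le t'$. Otherwise $t'=h(v')$, and $h(v)\le h(v')$ because $v''<v'$ implies $v''<v$. In both cases $h(v)\le t'<t$, a contradiction. Lemma 5 now gives the upper bound.

For the lower bound, let $C:=\{c\in\{0,\dots,n-1\}^p:\min_ic_i=0\}$. With $g,\eta$ from (3), let $Y$ consist of the points

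$$y^c:=gc+\eta\Big(1-\frac{c_1+\dots+c_p}{pn}\Big)\mathbf 1,\qquad c\in C .$$

They lie in $B^0$ and have pairwise distances at least $g-\eta>\delta$.

Suppose that $y^c\le y^{c'}$ with $c\ne c'$. Since $\eta<g$, we get $c\le c'$, so $c$ has the smaller coordinate sum. For an index $i$ with $c'_i=0$, we then have $c_i=0$ and $y^c_i>y^{c'}_i$, a contradiction. Hence $Y=Y_N$ and $K=|C|=n^p-(n-1)^p$. □

### 6.2 Integer-Valued Objective Functions

The preceding bounds are optimal over classes of instances. For integer-valued objectives, one can come close to the best algorithm on each single instance. This is instance optimality in the sense of Fagin et al. (2003), up to a polylogarithmic factor.

Let $L$ be an integer and $G:=\{0,\dots,L\}^p$. An *integer instance* is a nonempty set $Y\subseteq G$. For such instances, we identify a box with its set of points in $G$. Divide $\{0,\dots,L\}$ into consecutive blocks of $\lfloor\delta\rfloor+1$ integers, of which the last may be shorter. Products of blocks are called *cells*. They have diameter at most $\delta$.

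A *dyadic interval* is a subset of $\{0,\dots,L\}$ of the form $\{a2^k,\dots,(a+1)2^k-1\}$ with integers $a,k\ge0$. Put $\Lambda:=\lfloor\log_2(L+1)\rfloor+1$. Each integer lies in at most $\Lambda$ dyadic intervals. Each interval in $\{0,\dots,L\}$ is the disjoint union of its maximal dyadic subintervals. There are at most two of each length, and hence at most $2\Lambda$.

Abo Khamis et al. (2016) use these two facts to discover small certificates of empty boxes for database joins. We adapt their idea to boxes that are empty or dominated. Lemma 11 then provides the comparison with randomized algorithms.

**Algorithm 3** (Dyadic search)

Start with $U\leftarrow G$ and $Rep\leftarrow\emptyset$. While $U\ne\emptyset$, perform the following steps.

1. Choose a *pivot* $q\in U$ with smallest first coordinate.
2. Solve $P^1(Q)$ for the cell $Q$ containing $q$. Add the answer to $Rep$ unless it is NULL. Remove $Q$ from $U$.
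3. For each product $D$ of $p-1$ dyadic intervals with $(q_2,\dots,q_p)\in D$, let $R:=\{q_1,\dots,L\}\times D$, and let $l$ be the lower corner of $R$.
   - a) Solve $P^1(R)$. If the answer is NULL, remove $R$ from $U$. If it is an outcome $z$, remove $\{y\in R:y_1<z_1\}$ from $U$.
   - b) Solve $P^1(B(0,l))$. If the answer is an outcome, add it to $Rep$ and remove $R$ from $U$.

The set $U$ need not be stored explicitly. Each coordinate of its lexicographically smallest point is either $0$ or one more than an upper bound of a removed box. A pivot can thus be found in time polynomial in $\log (L+1)$ and the number of removed boxes.

**Lemma 15:** *Let $E\subseteq G$ be a box. Suppose that $E\cap Y=\emptyset$, or that some outcome $z$ satisfies $z\le y$ for all $y\in E$. Then $E$ contains at most $(2\Lambda)^{p-1}$ pivots.*

**Proof:** Split $E$ into at most $(2\Lambda)^{p-1}$ pieces $I\times D$, where $I$ is the first factor of $E$ and $D$ is a product of dyadic intervals. We show that each piece contains at most one pivot.

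Let $q$ be the first pivot in $I\times D$. By step 1, the points of the piece with first coordinate below $q_1$ have already left $U$. The remaining points lie in the box $R$ that step 3 forms from $q$ and $D$.

If $E\cap Y=\emptyset$, the answer in step 3a) is NULL or has a first coordinate greater than $\max I$. In the other case, $l\in E$ gives $z\le l$, so the subproblem in step 3b) is feasible. In both cases, the rest of the piece is removed from $U$. □

**Theorem 16:** *Algorithm 3 returns a $\delta$-representation on every integer instance. Let $\mathcal A$ be any black-box algorithm with box subproblems, possibly randomized, that is correct on all integer instances. On every integer instance $Y$, Algorithm 3 solves at most*

$$\mathcal O(\Lambda^{2p-2})\cdot\mathbb E[T_{\mathcal A}(Y)]$$

*subproblems, where $T_{\mathcal A}(Y)$ is the number solved by $\mathcal A$ on $Y$.*

**Proof:** By step 2, each cell contains at most one pivot, so the algorithm terminates. Consider the step that removes a point $y\in Y_N$ from $U$. It is not step 3a), which removes no outcome. If it is step 2, the cell of $y$ receives a representative. If it is step 3b), the answer $z$ satisfies $z\le l\le y$, so $y=z\in Rep$. Hence $Rep$ is a $\delta$-representation.

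Let $\Pi$ be the set of pivots of Algorithm 3 on $Y$. This set does not depend on the random bits of $\mathcal A$. For $q\in\Pi$, the set $Y^q$ is an integer instance. By Lemma 11, the run of $\mathcal A$ on $Y$ settles at least $\frac23|\Pi|$ pivots in expectation. We bound the contribution of each of its subproblems.

- The points of $G$ settled through (S1) by an answer $z$ form the box $\{q\in G:z\le q\}$. Lemma 15 applies to it.
- If the answer is NULL, the points of $G$ settled through (S2) form one box without outcomes. If the answer is $z$, they form at most $p$ such boxes, one for each lexicographic position at which they can first differ from $z$. Lemma 15 applies to each of these boxes.
- The points of $G$ within distance $\delta$ of an answer meet at most $3^p$ cells. They therefore include at most $3^p$ pivots.

It follows that

$$\tfrac23|\Pi|\le\big((p+1)(2\Lambda)^{p-1}+3^p\big)\,\mathbb E[T_{\mathcal A}(Y)].$$

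Algorithm 3 solves at most $1+2\Lambda^{p-1}$ subproblems per pivot, which proves the bound. □

We finally return to general compact instances. Every correct algorithm satisfies $\mathbb E[T]\ge\frac23K$. By Theorem 8, Algorithm 1 is therefore within a factor $\mathcal O(n^{p-2})$ of every correct algorithm on every instance. This order cannot be improved, so the integrality assumption in Theorem 16 cannot be dropped.

**Proposition 17:** *Let $p\ge3$, and let $\mathcal A$ be a black-box algorithm with box subproblems that is correct on all instances. There is an instance on which $\mathcal A$ solves at least $\frac12n^{p-2}$ subproblems in expectation, while another algorithm of this kind solves only two.*

**Proof:** For $0<\tau\le L$, let

$$Y_\tau:=\{(\sigma,L,h),\ (L,\sigma,h):\ \sigma\in[0,\tau]\cup\{L\},\ h\in H\}.$$

First run $\mathcal A$ on $Y_L$. Fix $h\in H$, and put $q^\varepsilon:=(L-\varepsilon,L-\varepsilon,h)$ for $0<\varepsilon\le L$. No outcome $y$ satisfies $y\le q^\varepsilon$. Hence (S1) never holds for $q^\varepsilon$, and Lemma 11 applies with the compact instance $Y_L\cup\{q^\varepsilon\}$.

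*Claim:* A fixed subproblem $P^i(B)$ does not settle $q^\varepsilon$ through (S2) if $\varepsilon$ is small enough.

This is clear if $q^\varepsilon\notin B$ for all small $\varepsilon$. Otherwise, the closed box $B$ contains $(L,L,h)$ and some $q^{\varepsilon_0}$. It then contains the outcomes $(L-\varepsilon_0,L,h)$ and $(L,L-\varepsilon_0,h)$. For $\varepsilon<\varepsilon_0$, one of them precedes $q^\varepsilon$ lexicographically, and so does the answer. This proves the claim.

Almost every run is finite, so the probability of (S2) tends to $0$ as $\varepsilon\to0$. Since $g>\delta$, condition (S3) requires a representative whose last $p-2$ coordinates equal $h$. By Lemma 11, such a representative exists with probability at least $2/3$. Summing over $h$ gives $\mathbb E[T_{\mathcal A}(Y_L)]\ge\frac23n^{p-2}$.

The finitely many outcomes received in a run on $Y_L$ lie in $Y_\tau\subseteq Y_L$ for all $\tau$ close enough to $L$. For these $\tau$, the run on $Y_\tau$ with the same random bits is identical. By Fatou's lemma, $\mathbb E[T_{\mathcal A}(Y_\tau)]\ge\frac12n^{p-2}$ for some $\tau<L$.

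Choose $\tau'\in(\tau,L)$. The second algorithm first solves

$$P^2(\{y\in B^0:y_1\le\tau'\})\quad\text{and}\quad P^1(\{y\in B^0:y_1\ge\tau'\}).$$

On $Y_\tau$, the answers are $(0,L,0,\dots,0)$ and $(L,0,\dots,0)$. On any instance with these two answers, every outcome has $y_2=L$ or $y_1=L$, so the two answers form $Y_N$. The algorithm returns them in this case and runs Algorithm 1 otherwise. □

## 7 Conclusion and Future Research

For each fixed $p\ge3$, we have determined the worst-case number of subproblems that a black-box algorithm needs to reach a prescribed coverage error. It is $\Theta(n^{p-2}\min\{w,n\})$ on the instances with $K\le w$, and exactly $n^p-(n-1)^p$ for deterministic algorithms on all instances. The lexicographic box subproblems of Kuhn and Ruzika suffice to attain both bounds. For integer-valued objectives, Algorithm 3 is within a polylogarithmic factor of the best algorithm with these subproblems on each instance.

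We do not know whether the factor in Theorem 16 can be made constant, even for $p=3$. Our bounds count subproblems rather than solver time, and the practical performance of the algorithms remains to be tested.
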